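\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{(\Alph{assumption})}
\newtheorem{algo}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Hd}[1]{\dot{\mathbb{H}}^{#1}}
\newcommand{\nn}[1]{[\![#1]\!]}
\newcommand{\pp}[1]{(\!(#1)\!)}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
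\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\wX}{\widetilde{X}}
\newcommand{\et}{\varepsilon_\tau}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title[Order $3/2$ for the {\bf SLQ} problem with wave equation]{A feedback scheme of strong order $3/2$ for linear-quadratic optimal control of the stochastic wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We discretize the linear-quadratic control problem for the wave equation with affine multiplicative noise by finite elements and a trigonometric approximation of the Riccati feedback. For initial data in $\Hd3\times\Hd2$, an $\Hd2$-valued target and additive noise coefficient $\sigma$, and standard meshes, the root mean square error is $\mathcal O(h^2+\tau^{3/2})$ for the control and $\mathcal O(h+\tau^{3/2})$ for the state in the energy norm. For additive noise, $\tau^{3/2}$ improves to $\tau^2$. The previous bound was $\mathcal O(h+\tau^{1/2})$. The scheme is not iterative, and it uses weighted stochastic integrals of the noise up to the current time. It contains no conditional expectations if the noise is additive or $\sigma$ is deterministic; otherwise it needs conditional expectations of data-dependent quantities. If $\sigma$ is deterministic and $H^{3/2}$ in time, a two-grid version reaches accuracy $\eta$ with $\mathcal O(\eta^{-1})$ sparse solves per path, after a coarse-grid precomputation. For a constant nonzero multiplicative coefficient and deterministic $\sigma$ of class $C^1$ in time, no method based on linear functionals of the Wiener process has order above $3/2$, unless the quantity to be approximated is deterministic.
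\end{abstract}
\maketitle

\section{Introduction}

Fix a bounded domain $D\subset\R^d$ $(1\le d\le3)$, a time $T>0$, and an $\R^m$-valued Wiener process $W$ with augmented natural filtration $\mathbb F=\{\cF_t\}_{t\in[0,T]}$. Write $\|\cdot\|$ for the norm of $\mathbb L^2=L^2(D)$. Given $\alpha>0$, $\beta\ge0$ and a deterministic target $\wX$, the stochastic linear-quadratic ({\bf SLQ}) problem is to minimize
\begin{equation}\label{cost}
J(U)=\frac12\E\bigg[\int_0^T\big(\|X_1(t)-\wX(t)\|^2+\alpha\|U(t)\|^2\big)\dd t+\beta\|X_1(T)-\wX(T)\|^2\bigg]
\end{equation}
over all adapted square-integrable $\mathbb L^2$-valued controls $U$. The displacement $X_1$ and the velocity $X_2$ solve
\begin{equation}\label{spde}
\begin{cases}
\dd X_1=X_2\dd t,\\
\dd X_2=(\Delta X_1+U)\dd t+\sum_{i=1}^m(\sigma_i+\gamma_iX_1)\dd W_i,\\
X_1(0)=X_{1,0},\quad X_2(0)=X_{2,0},\quad X_1|_{\partial D}=0.
\end{cases}
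\end{equation}
The $\sigma_i$ are adapted processes and the $\gamma_i$ are functions on $D$. We denote the optimal tuple by $(X_1^*,X_2^*,U^*)$.

Chaudhary \cite{Ch} studied this problem for constant $\gamma$, up to the normalization of $\beta$. His method combines linear finite elements of size $h$, the implicit midpoint rule with step $\tau$, and $\ell$ gradient steps of length $1/\kappa$. His main result \cite[Theorem 5.3]{Ch} states that, for large enough $\kappa$,
\begin{equation}\label{old}
\E\int_0^T\|U^*-U^{(\ell)}_{h\tau}\|^2\dd r+\E\|\nabla(X_1^*-X^{(\ell)}_{1,h\tau})(t)\|^2+\E\|(X_2^*-X^{(\ell)}_{2,h\tau})(t)\|^2\le C\Big(\tau+h^2+\big(1-\tfrac\alpha\kappa\big)^\ell\Big).
\end{equation}
Thus the strong order in time is $1/2$, and \cite[Remark 4.6]{Ch} points to the roughness of $U^*$ as the obstacle to a better rate. Moreover, the conditional expectations in the gradient steps are evaluated there only for $\gamma=0$. This paper addresses both limitations with a different scheme.

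\subsection{Previous works}
For the stochastic heat equation, Prohl and Wang analyzed open-loop discretizations \cite{PW1} and discretizations of the Riccati feedback \cite{PW2}. Their strong order in time is $1/2$ for multiplicative noise and $1$ for additive noise; see \cite[Table 1]{PW2}. The use of feedback to avoid conditional expectations follows their closed-loop approach. A recursive formula serving the same purpose in a boundary control problem appears in \cite{CMPW}. For \eqref{cost}--\eqref{spde} we know of no rate better than \eqref{old}.

For the semilinear stochastic wave equation without control, Feng, Panda and Prohl \cite{FPP} and Feng, Li and Vo \cite{FLV} obtained order $3/2$ for the displacement in $\mathbb L^2$ by using time integrals of $W$. We use such integrals too, in a splitting related to those of Foster, dos Reis and Strange \cite{FRS}. The free wave group is treated exactly, as in \cite{CLS}, and the deterministic steps are of Lawson type \cite{La}. Order barriers for SDEs go back to Clark and Cameron \cite{CC}; for general linear functionals of $W$ see \cite{HMR,Di}.

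\subsection{Contributions of this paper}
\begin{itemize}
\item[(1)] \textbf{Higher order in time and space.} Under Assumption \ref{A} on the data and Assumption \ref{C} on the mesh, Theorem \ref{main} gives, uniformly in $t\in[0,T]$,
\begin{align*}
\E\|(U^*-U_{h\tau})(t)\|^2+\E\|(X_1^*-X_{1,h\tau})(t)\|^2&\le C(\tau^3+h^4),\\
\E\|\nabla(X_1^*-X_{1,h\tau})(t)\|^2+\E\|(X_2^*-X_{2,h\tau})(t)\|^2&\le C(\tau^3+h^2).
\end{align*}
If $\gamma=0$, then $\tau^3$ is replaced by $\tau^4$. There is no iteration error and no coupling of $h$ and $\tau$. Assumption \ref{A} is weaker than the data assumption behind \eqref{old}: it requires no H\"older continuity in time, and $\gamma$ may depend on $x$.

\item[(2)] \textbf{Implementability for multiplicative noise.} No conditional expectation remains if, for each $i$, either $\gamma_i=0$ or $\sigma_i$ is deterministic. If $\sigma$ is deterministic and $H^{3/2}$ in time, then $3m$ Gaussian variables per step give order $3/2$ (Corollary \ref{gauss}).

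\item[(3)] \textbf{Lower cost.} In the latter case, on nested quasi-uniform meshes, a two-grid version reaches accuracy $\eta$ with $\mathcal O(\eta^{-1})$ sparse solves per path, after a coarse-grid precomputation. The parameters required by \eqref{old} lead to about $\eta^{-4}$ solves of the same size per gradient step (Theorem \ref{twogrid} and Remark \ref{costrem}).

\item[(4)] \textbf{Sharpness.} Let $\gamma\ne0$ be constant, and let $\sigma$ be deterministic and $C^1$ in time. Then $n$ adaptively chosen linear functionals of $W$ determine $U^*(t)$, $X_1^*(t)$ or $X_2^*(t)$ at best up to an error $cn^{-3/2}$, unless that quantity is deterministic (Theorem \ref{lower}).
\end{itemize}

The key to (1) is that the Riccati operator gains two spatial derivatives. Its second time derivative is therefore bounded uniformly in $h$, although the wave group does not smooth. The affine part of the feedback solves a backward SDE, which we discretize by the adjoint of the forward step. Its martingale integrand is never approximated, so no time regularity of that integrand is needed.

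\subsection{What the scheme needs as input}
The discrete control is not a step function. Its value at $t\in(t_n,t_{n+1})$ comes from a partial step that uses the noise up to time $t$. This is how the obstacle described in \cite[Remark 4.6]{Ch} is avoided.

A step uses the integrals $\int_{t_n}^t(r-t_n)^j\dd W_i$ and $\int_{t_n}^t(r-t_n)^j\sigma_i\dd W_i$ for $j=0,1$, and time integrals of the data against polynomials. If $\sigma$ is first replaced by a piecewise affine process, its approximation error is added to the bounds. If some $\sigma_i$ is random and $\gamma_i\ne0$, Theorem \ref{main} still holds, but the scheme contains conditional expectations. They do not involve the state, and we give no method to evaluate them.

\section{Preliminary results and the optimality condition}

\subsection{Notations for function spaces}
Let $A=-\Delta$ be the Dirichlet Laplacian and $\lambda_1$ its smallest eigenvalue. For $s\in\R$, the space $\Hd s$ has the norm $\|v\|_s=\|A^{s/2}v\|$. Thus $\Hd1=H_0^1(D)$, and $\Hd2=H^2(D)\cap H_0^1(D)$ for smooth or convex $D$. We write $\ip{\cdot,\cdot}$ for the inner product of $\mathbb L^2$ and its powers, and $\|\cdot\|$ also for the corresponding operator norms. For random variables and processes, put
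\[
\nn{v}_s=(\E\|v\|_s^2)^{1/2},\qquad \nn{v}_{s,I}=\Big(\int_I\nn{v(t)}_s^2\dd t\Big)^{1/2},\qquad \nn{v}_{s,T}=\nn{v}_{s,(0,T)}.
\]
The space $\mathbb L^2_{\mathbb F}\Hd s$ consists of the progressively measurable processes with $\nn v_{s,T}<\infty$. We abbreviate $\sum_ig_i\dd W_i$ by $g\cdot{\rm d}W$.

\subsection{Assumptions on data}
\begin{assumption}\label{A}
The data $X_{1,0}\in\Hd3$, $X_{2,0}\in\Hd2$, $\wX\in C([0,T];\Hd2)$ and $\gamma_i\in W^{2,\infty}(D)$ are deterministic, and $\sigma_i\in\mathbb L^2_{\mathbb F}\Hd2$.
\end{assumption}

This assumption is in force throughout. Set $\bar\gamma=\sum_i\|\gamma_i\|_{W^{2,\infty}}$ and
\begin{align*}
\cD_0&=\|X_{1,0}\|_1+\|X_{2,0}\|+\sup_t\|\wX(t)\|_1+\nn\sigma_{0,T},\\
\cD&=\|X_{1,0}\|_3+\|X_{2,0}\|_2+\sup_t\|\wX(t)\|_2+\nn\sigma_{2,T}.
\end{align*}
Except in Theorem \ref{lower} and its proof, constants $C$ depend only on $D,T,m,\alpha,\beta,\bar\gamma$ and the constants in Assumption \ref{C} below. The next assumption is used only for the implementation.

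\begin{assumption}\label{B}
For each $i$, either $\gamma_i=0$ or $\sigma_i$ is deterministic.
\end{assumption}

\subsection{Preliminary results for SPDE \eqref{spde}}
Let $\sC(t)=\cos(tA^{1/2})$ and $\sS(t)=A^{-1/2}\sin(tA^{1/2})$. The mild form of \eqref{spde} is
\begin{equation}\label{mild}
X_1(t)=\sC(t)X_{1,0}+\sS(t)X_{2,0}+\int_0^t\sS(t-r)\big[U\dd r+(\sigma+\gamma X_1)\cdot{\rm d}W\big],\qquad X_2=\partial_tX_1.
\end{equation}
By the product rule, multiplication by $\gamma_i$ is bounded on $\Hd2$. By symmetry and interpolation it is bounded on $\Hd s$ for $|s|\le2$. The wave group is isometric on $\Hd{s+1}\times\Hd s$. Hence \eqref{mild} has a unique solution, and It\^o's isometry and Gronwall's inequality give, for $|s|\le2$,
\begin{equation}\label{energy}
\sup_t\big(\nn{X_1(t)}_{s+1}+\nn{X_2(t)}_s\big)\le C\Big(\|X_{1,0}\|_{s+1}+\|X_{2,0}\|_s+\int_0^T\nn{U}_s\dd t+\nn\sigma_{s,T}\Big).
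\end{equation}

\subsection{Preliminary results for the SLQ problem}
Let $\cT V$ be the displacement generated by the control $V$ when $X_{1,0}$, $X_{2,0}$ and $\sigma$ vanish. Put
\[
\pp{v,w}=\E\Big[\int_0^T\ip{v,w}\dd t+\beta\ip{v(T),w(T)}\Big].
\]

\begin{proposition}\label{reg}
There is a unique optimal tuple. It depends linearly on $(X_{1,0},X_{2,0},\wX,\sigma)$ and is characterized by
\begin{equation}\label{opt}
\alpha\,\E\int_0^T\ip{U^*,V}\dd t+\pp{X_1^*-\wX,\cT V}=0\qquad\forall\,V\in\mathbb L^2_{\mathbb F}\Hd0.
\end{equation}
Moreover,
\[
\esssup_t\big(\nn{U^*}_2+\nn{X_1^*}_1+\nn{X_2^*}_0\big)\le C\cD_0,\qquad\sup_t\big(\nn{X_1^*}_3+\nn{X_2^*}_2\big)\le C\cD.
\]
\end{proposition}
\begin{proof}
The functional $J$ is quadratic, continuous and uniformly convex, and \eqref{opt} is its Euler equation. This gives the first assertions. From $J(U^*)\le J(0)$ and \eqref{energy} we get $\nn{U^*}_{0,T}\le C\cD_0$, and then $\nn{X_1^*}_1+\nn{X_2^*}_0\le C\cD_0$. By \eqref{opt} and \eqref{energy} with $s=-2$,
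\[
\Big|\E\int_0^T\ip{U^*,V}\dd t\Big|\le C\cD_0\sup_t\nn{\cT V(t)}_{-1}\le C\cD_0\int_0^T\nn V_{-2}\dd t.
\]
Take $V=\mathbf 1_E(t)A^2\pi U^*$, where $E\subset(0,T)$ is measurable and $\pi$ is a finite-rank spectral projection of $A$. This shows $\nn{U^*(t)}_2\le C\cD_0$ for almost every $t$. The last bound is \eqref{energy} with $s=2$.
\end{proof}

\section{Space discretization}

\subsection{Projection operators and approximation estimates}
Let $\V_h\subset H_0^1(D)$, $h\le1$, be finite-dimensional. Denote by $\Pi_h$ the $\mathbb L^2$-projection, by $\cR_h$ the Ritz projection, and by $A_h=-\Delta_h$ the discrete Laplacian. Then $A_h\ge\lambda_1$ and $A_h\cR_h=\Pi_hA$.

\begin{assumption}\label{C}
We have
\begin{equation}\label{approx}
\|\nabla(v-\cR_hv)\|\le Ch\|v\|_2\qquad\forall\,v\in\Hd2.
\end{equation}
If some $\gamma_i$ is not constant, we also have
\begin{equation}\label{inverse}
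\|\nabla v\|\le Ch^{-1}\|v\|\qquad\forall\,v\in\V_h.
\end{equation}
\end{assumption}

Estimate \eqref{approx} is also used in \cite{Ch}. Both estimates hold for linear elements on quasi-uniform meshes of a convex polyhedral domain. They also hold for the spectral space spanned by the eigenfunctions of $A$ with eigenvalue at most $h^{-2}$.

Put $\Lambda=A_h^{1/2}$ and $|v|_s=\|\Lambda^sv\|$, where $\Lambda$ acts componentwise on powers of $\V_h$. Define $[v]_s$, $[v]_{s,I}$ and $[v]_{s,T}$ like the norms $\nn\cdot$, with $|\cdot|_s$ in place of $\|\cdot\|_s$. The Aubin--Nitsche argument and $A_h\cR_h=\Pi_hA$ give
\begin{equation}\label{ritz}
\|(\Pi_h-\cR_h)v\|\le\|v-\cR_hv\|\le Ch^s\|v\|_s,\qquad|\cR_hv|_s\le\|v\|_s,\qquad s=1,2.
\end{equation}
If \eqref{inverse} holds, then \eqref{ritz} implies $\|\nabla\Pi_hv\|\le C\|v\|_1$, and hence
\begin{equation}\label{ritz3}
|\cR_hv|_3=\|\nabla\Pi_hAv\|\le C\|v\|_3.
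\end{equation}

\begin{lem}\label{Gamma}
The symmetric operators $\Gamma_iv=\Pi_h(\gamma_iv)$ on $\V_h$ satisfy $|\Gamma_iv|_s\le C\bar\gamma|v|_s$ for $|s|\le2$.
\end{lem}
\begin{proof}
This is clear if $\gamma_i$ is constant. Otherwise let $w=A^{-1}A_hv$, so that $\cR_hw=v$ and $\|w\|_2=|v|_2$. Then
\[
\Gamma_iv=\cR_h(\gamma_iw)+(\Pi_h-\cR_h)(\gamma_iw)+\Pi_h\big(\gamma_i(\cR_hw-w)\big).
\]
By \eqref{ritz} and $\|A_h\|\le Ch^{-2}$, each term has $|\cdot|_2$-norm at most $C\bar\gamma|v|_2$. Symmetry gives the case $s=-2$, and interpolation gives the rest.
\end{proof}

Let $\sC_h(t)=\cos(t\Lambda)\Pi_h$ and $\sS_h(t)=\Lambda^{-1}\sin(t\Lambda)\Pi_h$. The following estimates are classical (cf.\ \cite{Ba}); we include the short proof.

\begin{lem}\label{wave}
For $t\in[0,T]$,
\[
\|(\sC-\sC_h)(t)v\|\le Ch^2\|v\|_3,\qquad\|(\sS-\sS_h)(t)v\|\le Ch^2\|v\|_2,\qquad\|(\sS-\sS_h)(t)v\|_{-2}\le Ch^2\|v\|.
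\]
\end{lem}
\begin{proof}
Let $w=\sC v_1+\sS v_2$, $e=\sC_hv_1+\sS_hv_2-\Pi_hw$ and $\rho=(\Pi_h-\cR_h)w$. Then $e''+A_he=-A_h\rho$ and $e(0)=e'(0)=0$. Duhamel's formula and integration by parts give
\[
e(t)=-\rho(t)+\sC_h(t)\rho(0)+\int_0^t\sC_h(t-r)\rho'(r)\dd r.
\]
Since $\|w\|_2+\|w'\|_2\le C(\|v_1\|_3+\|v_2\|_2)$, the first two estimates follow from \eqref{ritz}. The third is dual to the second, because $(\sS-\sS_h)(t)$ is symmetric.
\end{proof}

\subsection{Space discretization of the SLQ problem and its feedback law}
We represent a discrete state by $z=(\Lambda X_{1,h},X_{2,h})\in\V_h^2$, so that $|z|_0$ is its energy norm. Define
\[
\cA=\begin{pmatrix}0&\Lambda\\-\Lambda&0\end{pmatrix},\qquad G(t)=e^{t\cA},\qquad Bu=(0,u),\qquad Q(z_1,z_2)=\Lambda^{-1}z_1.
\]
Then $X_{1,h}=Qz$ and $X_{2,h}=B^*z$. We have $QB=0$ and $Q\cA=B^*$, and $G(t)$ is an isometry for every $|\cdot|_s$.

Let $\sigma_h=\cR_h\sigma$ and $\wX_h=\cR_h\wX$. Problem ${\bf SLQ}_h$ is to minimize \eqref{cost}, with $Qz-\wX_h$ in place of $X_1-\wX$, over $\V_h$-valued controls subject to
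\begin{equation}\label{sde}
\dd z=(\cA z+BU_h)\dd t+B(\sigma_h+\Gamma Qz)\cdot{\rm d}W,\qquad z(0)=(\Lambda\cR_hX_{1,0},\cR_hX_{2,0}).
\end{equation}
Its Riccati equation is
\begin{equation}\label{ric}
\begin{gathered}
P'+\cA^*P+P\cA+F(P)=0,\qquad P(T)=\beta Q^*Q,\\
F(P)=Q^*\Big(I+\sum_i\Gamma_iB^*PB\Gamma_i\Big)Q-\alpha^{-1}PBB^*P.
\end{gathered}
\end{equation}
A matrix Riccati equation of this kind, with nonnegative state and terminal weights and a positive definite control weight, has a unique symmetric nonnegative solution on $[0,T]$; see \cite[Chapter 6, Theorem 7.2]{YZ}.

\begin{lem}[Smoothing of the Riccati operator]\label{smooth}
We have $\|P(t)\|\le c_*:=\lambda_1^{-1}(\beta+T)e^{\bar\gamma^2T/\lambda_1}$. For nonnegative integers with $a+b+j\le2$,
\[
\|\Lambda^a\,\partial_t^jP(t)\,\Lambda^b\|+\|\Lambda^a\,\partial_t^j[F(P(t))]\,\Lambda^b\|\le C.
\]
\end{lem}
\begin{proof}
\textbf{Step 1.} For $t\le t'$, equation \eqref{ric} gives
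\begin{equation}\label{ricmild}
P(t)=G(t'-t)^*P(t')G(t'-t)+\int_t^{t'}G(r-t)^*F(P(r))G(r-t)\dd r.
\end{equation}
Take $t'=T$, drop the nonpositive part of $F$, and use $P\ge0$. This yields
\[
\|P(t)\|\le\lambda_1^{-1}\Big(\beta+\int_t^T(1+\bar\gamma^2\|P(r)\|)\dd r\Big),
\]
so $\|P\|\le c_*$.

\textbf{Step 2.} The operator $\Lambda^2Q^*Q$ has norm one, and $\|\Lambda^2Q^*\Gamma_iB^*P\|\le C\|\Lambda P\|$ by Lemma \ref{Gamma}. Together with Step 1, this gives $\|\Lambda^2F(P)\|\le C(1+\|\Lambda^2P\|)$. Since $\Lambda$ commutes with $G$, \eqref{ricmild} and Gronwall's inequality bound $\Lambda^2P$ and $\Lambda^2F(P)$.

For symmetric $M$ we have $\|M\Lambda^2\|=\|\Lambda^2M\|$. We also have $\|\Lambda M\Lambda\|\le\|\Lambda^2M\|$, because $\Lambda M\Lambda$ is symmetric and similar to $\Lambda^2M$. As $\Lambda^{-1}$ is bounded, the case $j=0$ follows.

\textbf{Step 3.} Equation \eqref{ric} now bounds $\Lambda P'$ and $P'\Lambda$. The identity
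\[
\partial_t[F(P)]=\sum_iQ^*\Gamma_iB^*P'B\Gamma_iQ-\alpha^{-1}(P'BB^*P+PBB^*P')
\]
completes the case $j=1$. Differentiating \eqref{ric} then bounds $P''$, and differentiating the last identity bounds $\partial_t^2[F(P)]$.
\end{proof}

Put $K=-\alpha^{-1}B^*P$ and $L=\cA+BK$. Let $\Phi(t,r)$ be the propagator defined by $\partial_t\Phi(t,r)=L(t)\Phi(t,r)$ and $\Phi(r,r)=I$. By Lemma \ref{smooth}, $BK$ is bounded in $|\cdot|_s$ for $|s|\le2$, and hence so is $\Phi$. For these $s$ we also have $|Lv|_s\le C|v|_{s+1}$, and $\|L'\|\le C$. Therefore
\begin{equation}\label{Phi}
|\partial_r^j\Phi(t,r)v|_s\le C|v|_{s+j},\qquad|\partial_t^j\Phi(t,r)v|_{-j}\le C|v|_0\qquad(j=0,1,2,\ -2\le s\le0).
\end{equation}
We shall use the closed-loop equation with a general adapted forcing $(g,\varsigma)$,
\begin{equation}\label{closed}
\dd y=(Ly+Bg)\dd t+B(\varsigma+\Gamma Qy)\cdot{\rm d}W.
\end{equation}
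Its solutions satisfy $(Qy)'=B^*y$. On any interval $I$ with left endpoint $t$, It\^o's formula and Gronwall's inequality give
\begin{equation}\label{closedbound}
\sup_{r\in I}[y(r)]_s\le C\big([y(t)]_s+[g]_{s,I}+[\varsigma]_{s,I}\big),\qquad0\le s\le2.
\end{equation}

Finally, set $q=\sum_i\Gamma_iB^*PB\sigma_{h,i}-\wX_h$ and consider
\begin{equation}\label{bsde}
\dd\varphi=-\Big[L^*\varphi+Q^*\Big(\sum_i\Gamma_iB^*\zeta_i+q\Big)\Big]\dd t+\zeta\cdot{\rm d}W,\qquad\varphi(T)=-\beta Q^*\wX_h(T).
\end{equation}
This backward SDE has a Lipschitz driver and square-integrable data, so it has a unique square-integrable adapted solution $(\varphi,\zeta)$ by \cite{PP}. Put $f=-\alpha^{-1}B^*\varphi$.

\begin{proposition}[Feedback law]\label{feedback}
Let $z$ solve \eqref{closed} with $(g,\varsigma)=(f,\sigma_h)$ and the initial value in \eqref{sde}. The optimal tuple of ${\bf SLQ}_h$ is
\[
X_{1,h}^*=Qz,\qquad X_{2,h}^*=B^*z,\qquad U_h^*=Kz+f.
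\]
Under Assumption \ref{C},
\begin{equation}\label{bounds}
[q]_{1,T}+[\zeta]_{2,T}+\sup_t\big([\varphi(t)]_2+[z(t)]_1\big)\le C\cD.
\end{equation}
If \eqref{inverse} holds, then also $\sup_t[z(t)]_2\le C\cD$.
\end{proposition}
\begin{proof}
Put $p=Pz+\varphi$ and $Z_i=PB(\sigma_{h,i}+\Gamma_iQz)+\zeta_i$. By \eqref{ric} and \eqref{bsde},
\[
\dd p=-\Big[\cA^*p+Q^*\Big(\sum_i\Gamma_iB^*Z_i+Qz-\wX_h\Big)\Big]\dd t+Z\cdot{\rm d}W,\qquad p(T)=\beta Q^*(Qz-\wX_h)(T).
\]
Let $y$ solve \eqref{sde} with control $V$, zero initial value and $\sigma_h=0$. It\^o's product formula gives $\pp{Qz-\wX_h,Qy}=\E\int_0^T\ip{B^*p,V}\dd t$. Since $B^*p=-\alpha(Kz+f)$, this is the Euler equation of ${\bf SLQ}_h$.

Lemmas \ref{Gamma} and \ref{smooth} give
\begin{equation}\label{qbound}
|q|_1\le C\bar\gamma|\sigma_h|_0+|\wX_h|_1.
\end{equation}
Apply It\^o's formula to $|\varphi|_2^2$. The skew operator $\cA$ drops out, and the remaining drift has $|\cdot|_2$-norm at most $C(|\varphi|_2+|\zeta|_2+|q|_1)$. Young's and Gronwall's inequalities give the bounds for $\varphi$ and $\zeta$. The bounds for $z$ follow from \eqref{closedbound}, \eqref{ritz} and \eqref{ritz3}.
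\end{proof}

\subsection{Convergence with rates for the ${\bf SLQ}_h$ problem}
We compare the two Euler equations, as in variational discretization \cite{Hi}.

\begin{thm}\label{space}
Let Assumptions \ref{A} and \ref{C} hold. Then $U^*$ has a mean square continuous version, and for all $t\in[0,T]$,
\begin{align*}
\nn{(U^*-U_h^*)(t)}_0+\nn{(X_1^*-X_{1,h}^*)(t)}_0&\le Ch^2\cD,\\
\nn{(X_1^*-X_{1,h}^*)(t)}_1+\nn{(X_2^*-X_{2,h}^*)(t)}_0&\le Ch\cD.
\end{align*}
\end{thm}
\begin{proof}
\textbf{Step 1.} Let $\widehat X$ be the displacement in \eqref{sde} for the control $\Pi_hU^*$. It satisfies \eqref{mild} with $\sC_h,\sS_h$ and with $X_{1,0},X_{2,0},\sigma$ replaced by their Ritz projections. Subtract the two equations. By Lemma \ref{wave}, \eqref{ritz} and Proposition \ref{reg}, the difference $X_1^*-\widehat X$ equals $\int_0^t\sS_h(t-r)\gamma(X_1^*-\widehat X)\cdot{\rm d}W$ up to terms of $\nn\cdot_0$-norm at most $Ch^2\cD$. Gronwall's inequality gives
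\begin{equation}\label{s1}
\sup_t\nn{X_1^*-\widehat X}_0\le Ch^2\cD.
\end{equation}

\textbf{Step 2.} Let $\cT_hV$ be the discrete counterpart of $\cT V$, with control $\Pi_hV$. As in \eqref{energy}, $\sup_t\nn{\cT_hV}_0\le C\int_0^T\nn V_0\dd t$. Moreover,
\[
(\cT V-\cT_hV)(t)=\int_0^t(\sS-\sS_h)(t-r)\big[V\dd r+\gamma\cT_hV\cdot{\rm d}W\big]+\int_0^t\sS(t-r)\gamma(\cT V-\cT_hV)\cdot{\rm d}W.
\]
The third estimate of Lemma \ref{wave} and Gronwall's inequality in $\Hd{-2}$ give
\begin{equation}\label{s2}
\sup_t\nn{\cT V-\cT_hV}_{-2}\le Ch^2\int_0^T\nn V_0\dd t.
\end{equation}

\textbf{Step 3.} Put $e=U^*-U_h^*$ and $w=X_1^*-\widehat X-(\wX-\wX_h)$. Note that $\widehat X-X_{1,h}^*=\cT_he$. Subtracting the Euler equation of ${\bf SLQ}_h$ from \eqref{opt}, we obtain
\[
\alpha\,\E\int_0^T\ip{e,V}\dd t+\pp{\cT_he,\cT_hV}=-\pp{w,\cT_hV}-\pp{X_1^*-\wX,\cT V-\cT_hV}.
\]
By \eqref{s1} and \eqref{s2}, the right side is bounded by $Ch^2\cD\int_0^T\nn V_0\dd t$. The choice $V=e$ gives $\nn e_{0,T}\le Ch^2\cD$. Hence $\sup_t\nn{\cT_he}_0\le Ch^2\cD$, which proves the $\mathbb L^2$-estimate for the displacement.

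We can now move $\pp{\cT_he,\cT_hV}$ to the right side. The choice $V=\mathbf 1_E(t)e$ then gives $\nn{e(t)}_0\le Ch^2\cD$ for almost every $t$. Each $U_h^*$ is mean square continuous by Proposition \ref{feedback}. Letting $h\to0$ along the spectral spaces shows that $U^*$ has a mean square continuous version. We fix this version, for which the estimate holds at every $t$.

\textbf{Step 4.} The differences $\theta_j=X_{j,h}^*-\cR_hX_j^*$ vanish at $t=0$. They satisfy $\dd\theta_1=\theta_2\dd t$ and
\[
\dd\theta_2=\big[\Delta_h\theta_1+(\Pi_h-\cR_h)\Delta X_1^*+U_h^*-\cR_hU^*\big]\dd t+\big[\Pi_h(\gamma X_{1,h}^*)-\cR_h(\gamma X_1^*)\big]\cdot{\rm d}W.
\]
By Step 3, \eqref{ritz} and Proposition \ref{reg}, the forcing terms have $\nn\cdot_0$-norm at most $Ch\cD$. Since $G$ is isometric, $\nn{\theta_1}_1+\nn{\theta_2}_0\le Ch\cD$. We conclude with \eqref{approx} and \eqref{ritz}.
\end{proof}

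\section{Time discretization}

Let $\tau=T/N\le1$, $t_n=n\tau$ and $I_n=(t_n,t_{n+1}]$. Put
\[
\et=\tau^2+\bar\gamma\,\tau^{3/2}.
\]
For $t\in I_n$ we always write $\delta=t-t_n$. Assumption \ref{C} is in force in this section.

\subsection{Space-time discretization of the SLQ problem}
For a feedback $\widehat K(\cdot)$ and $t\in I_n$, the Lawson--Heun step is
\begin{equation}\label{heun}
\mathcal H_t[\widehat K]=G(\delta)\Big(I+\frac\delta2B\widehat K(t_n)\Big)+\frac\delta2B\widehat K(t)G(\delta)\big(I+\delta B\widehat K(t_n)\big).
\end{equation}
For an operator $M$ on $\V_h^2$, an $\cF_{t_n}$-measurable $y$ and a forcing $(g,\varsigma)$, define
\begin{equation}\label{step}
\begin{aligned}
\cZ_t(M;y,g,\varsigma)&=M(y+Bk^-)+Bk^+,\\
k^-&=\int_{t_n}^t\frac{t-r}\delta\Big[g(r)\dd r+\big(\varsigma(r)+\Gamma Qy\big)\cdot{\rm d}W(r)\Big],\\
k^+&=\int_{t_n}^t\frac{r-t_n}\delta\Big[g(r)\dd r+\big(\varsigma(r)+\Gamma(Qy+\delta B^*y)\big)\cdot{\rm d}W(r)\Big].
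\end{aligned}
\end{equation}
The velocity thus receives one part of the forcing before the deterministic step $M$ and the other part after it. The map $\cZ_t$ is linear in $(y,g,\varsigma)$. If $M$ is deterministic with $\|M\|\le C$, then
\begin{equation}\label{xi}
\cZ_t(M;y,0,0)=My+\xi,\qquad\E[\xi|\cF_{t_n}]=0,\qquad[\xi]_0^2\le C\tau[y]_0^2.
\end{equation}

Let $\widetilde F(M)=F\big(M/\max\{1,\|M\|/c_*\}\big)$. This map is globally Lipschitz in the operator norm, uniformly in $h$, and $\widetilde F(P(t))=F(P(t))$.

\begin{algo}\label{alg}\leavevmode
\begin{itemize}
\item[1.] \textbf{Riccati sweep.} Set $P_N=\beta Q^*Q$. For $n=N-1,\dots,0$, compute
\begin{align*}
\overline P_n&=G(\tau)^*\big(P_{n+1}+\tau\widetilde F(P_{n+1})\big)G(\tau),\\
P_n&=G(\tau)^*\big(P_{n+1}+\tfrac\tau2\widetilde F(P_{n+1})\big)G(\tau)+\tfrac\tau2\widetilde F(\overline P_n).
\end{align*}
Let $P_\tau$ be the piecewise linear interpolant. Put
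\begin{gather*}
K_\tau=-\alpha^{-1}B^*P_\tau,\qquad q_\tau=\sum_i\Gamma_iB^*P_\tau B\sigma_{h,i}-\wX_h,\\
\Phi_n=\mathcal H_{t_{n+1}}[K_\tau],\qquad\Psi_n=\cZ_{t_{n+1}}(\Phi_n;\,\cdot\,,0,0).
\end{gather*}
\item[2.] \textbf{Backward sweep.} Set $\varphi^N=-\beta Q^*\wX_h(T)$. For $n=N-1,\dots,0$ and $t\in I_n$, compute
\begin{align}
\varphi^n&=\E\Big[\Psi_n^*\varphi^{n+1}+\int_{I_n}\big(Q^*+(r-t_n)B\big)q_\tau(r)\dd r\,\Big|\,\cF_{t_n}\Big],\label{back}\\
f_\tau(t)&=-\alpha^{-1}B^*\Big(\frac{t_{n+1}-t}\tau\Phi_n^*+\frac{t-t_n}\tau I\Big)\E[\varphi^{n+1}|\cF_t].\label{ftau}
\end{align}
Formula \eqref{ftau} with $n=0$ also defines $f_\tau(0)$.
\item[3.] \textbf{Forward sweep.} Set $z_\tau(0)=z(0)$ and
\[
z_\tau(t)=\cZ_t\big(\mathcal H_t[K_\tau];z_\tau(t_n),f_\tau,\sigma_h\big),\qquad t\in I_n.
\]
\item[4.] \textbf{Output.} Set $X_{1,h\tau}=Qz_\tau$, $X_{2,h\tau}=B^*z_\tau$ and $U_{h\tau}=K_\tau z_\tau+f_\tau$.
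\end{itemize}
\end{algo}

The random matrix $\Psi_n$ is Gaussian and independent of $\cF_{t_n}$. By the conditional Cauchy--Schwarz inequality, each $\varphi^n$ is square-integrable. All outputs are adapted.

\subsection{Error analysis for the time discretization}

\begin{lem}[Deterministic steps]\label{det}
We have $\sup_t\|P(t)-P_\tau(t)\|\le C\tau^2$. For $t\in I_n$,
\[
\|\mathcal H_t[K]-\Phi(t,t_n)\|+\|\mathcal H_t[K_\tau]-\Phi(t,t_n)\|\le C\tau^3,\qquad\|\mathcal H_t[K_\tau]\|\le1+C\tau.
\]
\end{lem}
\begin{proof}
Consider \eqref{ricmild} on $[t_n,t_{n+1}]$. By Lemma \ref{smooth}, its integrand has bounded first and second derivatives. If one step of the Riccati sweep is started from $P(t_{n+1})$, the predictor is therefore within $C\tau^2$ of $P(t_n)$, by the rectangle rule. The corrector is within $C\tau^3$, by the trapezoidal rule and the Lipschitz property of $\widetilde F$. The step is Lipschitz with constant $1+C\tau$, so $\|P_n-P(t_n)\|\le C\tau^2$. Since $\|P''\|\le C$, the bound extends to the interpolant.

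Next,
\[
\Phi(t,t_n)=G(\delta)+\int_{t_n}^tG(t-r)BK(r)\Phi(r,t_n)\dd r.
\]
The derivatives of order at most two of the integrand are bounded by sums of products
\[
C\,\|\Lambda^aP^{(j)}(r)\Lambda^b\|\;\|\Lambda^{-b}\partial_r^b\Phi(r,t_n)\|,\qquad a+b+j\le2.
\]
These are bounded by Lemma \ref{smooth} and \eqref{Phi}. The rectangle rule gives $\|\Phi(t,t_n)-G(\delta)(I+\delta BK(t_n))\|\le C\tau^2$, and the trapezoidal rule then gives the bound for $\mathcal H_t[K]$. Replacing $K$ by $K_\tau$ changes \eqref{heun} by at most $C\tau^3$. The last bound holds because $K_\tau$ is bounded.
\end{proof}

For $t_n\le r\le t$, let $b(t,r)=\frac{t-r}\delta\Phi(t,t_n)B+\frac{r-t_n}\delta B$. This is the linear interpolant of $r\mapsto\Phi(t,r)B$, so \eqref{Phi} gives
\begin{equation}\label{kernel}
|(\Phi(t,r)B-b(t,r))v|_s\le C\tau^2|v|_{s+2},\qquad-2\le s\le0.
\end{equation}
The next lemma is used with $s=0$ for the forward sweep and with $s=-1$ for the backward sweep.

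\begin{lem}[Local error]\label{local}
Let $s\in\{-1,0\}$, and let $y$ solve \eqref{closed} on $I_n$ with $y(t_n)=y_n$. Put
\[
Y=\tau^{1/2}[y_n]_{s+1}+[g]_{s+2,I_n}+[\varsigma]_{s+2,I_n},\qquad\rho(r)=Qy(r)-Qy_n-(r-t_n)B^*y_n.
\]
For $t\in I_n$ we have $y(t)=\cZ_t(\Phi(t,t_n);y_n,g,\varsigma)+a+\mu$, where
\[
[a]_s\le C\tau^{5/2}[g]_{s+2,I_n},\qquad\E[\mu|\cF_{t_n}]=0,\qquad[\mu]_s\le C\et Y.
\]
If $g=0$ and $\varsigma=0$, then $[\rho(r)]_s\le C\et[y_n]_{s+1}$ on $I_n$.
\end{lem}
\begin{proof}
By \eqref{closed} and \eqref{closedbound},
\[
[y(r)-y_n]_s\le C(\tau+\bar\gamma\tau^{1/2})[y_n]_{s+1}+C[g]_{s+2,I_n}+C[\varsigma]_{s+2,I_n}.
\]
Since $\rho(r)=\int_{t_n}^rB^*(y(r')-y_n)\dd r'$, this proves the last assertion. It also gives $[\rho(r)]_s\le C\tau Y$ in general.

By variation of constants,
\[
y(t)=\Phi(t,t_n)y_n+\int_{t_n}^t\Phi(t,r)B\big[g\dd r+(\varsigma+\Gamma Qy)\cdot{\rm d}W\big].
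\]
Subtracting \eqref{step}, we find $a=\int_{t_n}^t(\Phi(t,r)B-b(t,r))g\dd r$ and $\mu=\mu_1+\mu_2+\mu_3$, where
\begin{align*}
\mu_1&=\int_{t_n}^t(\Phi(t,r)B-b(t,r))(\varsigma+\Gamma Qy_n)\cdot{\rm d}W,\\
\mu_2&=\int_{t_n}^t(r-t_n)(\Phi(t,r)-I)B\Gamma B^*y_n\cdot{\rm d}W,\qquad\mu_3=\int_{t_n}^t\Phi(t,r)B\Gamma\rho\cdot{\rm d}W.
\end{align*}
The bound for $a$ follows from \eqref{kernel}. It\^o's isometry, \eqref{kernel}, \eqref{Phi} and Lemma \ref{Gamma} give $[\mu_1]_s+[\mu_2]_s\le C\tau^2Y$ and $[\mu_3]_s\le C\bar\gamma\tau^{3/2}Y$.
\end{proof}

\begin{proposition}[Error of the backward sweep]\label{backward}
We have $\sup_t[f(t)-f_\tau(t)]_0\le C\et\cD$.
\end{proposition}
\begin{proof}
Suppose $y$ solves \eqref{closed} on $[t,t_{n+1}]$ with $g=0$ and $\varsigma=0$. It\^o's product formula and \eqref{bsde} give an identity in which $\zeta$ has cancelled:
\begin{equation}\label{dual}
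\E\ip{\varphi(t),y(t)}=\E\Big[\ip{\varphi(t_{n+1}),y(t_{n+1})}+\int_t^{t_{n+1}}\ip{q,Qy}\dd r\Big].
\end{equation}

\textbf{Step 1.} Put $e^n=\varphi(t_n)-\varphi^n$ and $d_n=\varphi(t_{n+1})-\varphi(t_n)$. By \eqref{bsde} and \eqref{bounds},
\begin{equation}\label{incr}
\sum_n[d_n]_1^2\le C\big([\varphi]_{2,T}^2+[\zeta]_{1,T}^2+[q]_{0,T}^2\big)\le C\cD^2.
\end{equation}
Let $w$ be $\cF_{t_n}$-measurable with $[w]_0=1$, and take $y(t_n)=w$. Lemma \ref{local} with $s=-1$ gives $y(t_{n+1})=\Psi_nw+a'+\mu$, where $a'=(\Phi(t_{n+1},t_n)-\Phi_n)(w+Bk^-)$. By the same lemma and Lemma \ref{det},
\[
[a']_0\le C\tau^3,\qquad[\mu]_{-1}\le C\et\tau^{1/2},\qquad[\rho(r)]_{-1}\le C\et.
\]
Test \eqref{back} with $w$ and subtract the result from \eqref{dual}. Since $\E\ip{\varphi(t_n),\mu}=0$, we obtain
\begin{align*}
\E\ip{e^n,w}={}&\E\big[\ip{e^{n+1},\Psi_nw}+\ip{\varphi(t_{n+1}),a'}+\ip{d_n,\mu}\big]\\
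&+\E\int_{I_n}\big[\ip{q,\rho}+\ip{q-q_\tau,Qw+(r-t_n)B^*w}\big]\dd r.
\end{align*}
We have $[\Psi_nw]_0\le1+C\tau$ by \eqref{xi}, and $|q-q_\tau|_0\le C\tau^2|\sigma_h|_0$ by Lemma \ref{det}. Taking the supremum over $w$ yields
\[
[e^n]_0\le(1+C\tau)[e^{n+1}]_0+C\tau^3\cD+C\et\tau^{1/2}\big([d_n]_1+[q]_{1,I_n}+[\sigma_h]_{0,I_n}\big).
\]
Now $e^N=0$. The discrete Gronwall inequality, the Cauchy--Schwarz inequality in $n$, \eqref{incr} and \eqref{bounds} give $\max_n[e^n]_0\le C\et\cD$.

\textbf{Step 2.} Let $t\in I_n$, or $t=0$ and $n=0$. Let $v$ be $\V_h$-valued and $\cF_t$-measurable with $[v]_0=1$, and take $y(t)=Bv$. Since $Qy(t)=0$ and $(Qy)'=B^*y$, we have $[Qy(r)]_0\le C\tau$. Variation of constants then gives
\[
[y(t_{n+1})-\Phi(t_{n+1},t)Bv]_0\le C\bar\gamma\tau^{3/2}.
\]
Put $b_\tau=\frac{t_{n+1}-t}\tau\Phi_nB+\frac{t-t_n}\tau B$. By \eqref{kernel} with $s=-2$ and Lemma \ref{det}, $[y(t_{n+1})-b_\tau v]_{-2}\le C\et$. From \eqref{dual} and \eqref{ftau},
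\[
\alpha\,\E\ip{f_\tau(t)-f(t),v}=\E\Big[\ip{\varphi(t_{n+1}),y(t_{n+1})-b_\tau v}+\ip{e^{n+1},b_\tau v}+\int_t^{t_{n+1}}\ip{q,Qy}\dd r\Big].
\]
The first two terms are bounded by $C\et\cD$, by \eqref{bounds} and Step 1. By \eqref{qbound}, the third is bounded by
\[
C\tau\int_{I_n}[q]_0\dd r\le C\tau(\bar\gamma\tau^{1/2}+\tau)\cD=C\et\cD.\qedhere
\]
\end{proof}

We state the forward estimate for general approximations of $\Phi$ and $f$, so that it also covers the two-grid method of Section \ref{sec:impl}.

\begin{proposition}[Error of the forward sweep]\label{forward}
Let $\theta\ge\et$. Let $j=0$, or let $j=2$ and assume \eqref{inverse}. Suppose that deterministic operators $M(t)$ and an adapted process $\widehat f$ satisfy, for $t\in I_n$,
\[
\|M(t)\|\le1+C\tau,\qquad|(M(t)-\Phi(t,t_n))v|_0\le C\tau\theta|v|_j,\qquad[f(t)-\widehat f(t)]_0\le C\theta\cD.
\]
Define $\widehat z(0)=z(0)$ and $\widehat z(t)=\cZ_t(M(t);\widehat z(t_n),\widehat f,\sigma_h)$ on $I_n$. Then $\sup_t[z(t)-\widehat z(t)]_0\le C\theta\cD$.
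\end{proposition}
\begin{proof}
Put $e=z-\widehat z$ and let $t\in I_n$. Apply Lemma \ref{local} with $s=0$ to $z$, and \eqref{xi} to $e(t_n)$. This gives
\begin{gather*}
e(t)=M(t)e(t_n)+(\xi+\mu)+R,\\
R=a+\cZ_t(M(t);0,f-\widehat f,0)+(\Phi(t,t_n)-M(t))(z(t_n)+Bk^-),
\end{gather*}
where $k^-$ is formed from $(z(t_n),f,\sigma_h)$. By Proposition \ref{feedback}, $[z(t_n)+Bk^-]_j\le C\cD$. Hence
\[
[R]_0\le C\tau\theta\cD,\qquad[\mu]_0^2\le C\theta^2\big(\tau\cD^2+[\sigma_h]_{2,I_n}^2\big).
\]
The term $\xi+\mu$ has conditional mean zero, so it is orthogonal to $M(t)e(t_n)$ in mean square. Therefore
\begin{align*}
[e(t)]_0^2&\le(1+\tau)\big([M(t)e(t_n)]_0^2+[\xi+\mu]_0^2\big)+(1+\tau^{-1})[R]_0^2\\
&\le(1+C\tau)[e(t_n)]_0^2+C\theta^2\big(\tau\cD^2+[\sigma_h]_{2,I_n}^2\big).
\end{align*}
Take $t=t_{n+1}$ and use the discrete Gronwall inequality to get the claim at the nodes. The same estimate then gives it for every $t$.
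\end{proof}

\subsection{Main result of the error analysis}

\begin{thm}\label{main}
Let Assumptions \ref{A} and \ref{C} hold, and let $h,\tau\le1$. For all $t\in[0,T]$, the output of Algorithm \ref{alg} satisfies
\begin{align}
\E\|(U^*-U_{h\tau})(t)\|^2+\E\|(X_1^*-X_{1,h\tau})(t)\|^2&\le C\big(h^4+\tau^4+\bar\gamma^2\tau^3\big)\cD^2,\label{m1}\\
\E\|\nabla(X_1^*-X_{1,h\tau})(t)\|^2+\E\|(X_2^*-X_{2,h\tau})(t)\|^2&\le C\big(h^2+\tau^4+\bar\gamma^2\tau^3\big)\cD^2.\label{m2}
\end{align}
Moreover, $U_{h\tau}$ is admissible for \eqref{cost}--\eqref{spde}, and
\[
0\le J(U_{h\tau})-J(U^*)\le C\big(h^4+\tau^4+\bar\gamma^2\tau^3\big)\cD^2.
\]
\end{thm}
\begin{proof}
By Lemma \ref{det} and Proposition \ref{backward}, we may apply Proposition \ref{forward} with $M(t)=\mathcal H_t[K_\tau]$, $\widehat f=f_\tau$, $\theta=\et$ and $j=0$. Thus $[z-z_\tau]_0\le C\et\cD$. The identity
\[
U_h^*-U_{h\tau}=(K-K_\tau)z+K_\tau(z-z_\tau)+(f-f_\tau)
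\]
gives the same bound for the control. Since $|\cdot|_0$ is the energy norm, Theorem \ref{space} yields \eqref{m1} and \eqref{m2}.

For $V=U_{h\tau}-U^*$, equation \eqref{opt} gives $2(J(U_{h\tau})-J(U^*))=\alpha\nn V_{0,T}^2+\pp{\cT V,\cT V}$. This is at most $C\nn V_{0,T}^2$ by \eqref{energy}.
\end{proof}

\section{Implementable scheme and sharpness of the order}\label{sec:impl}

\subsection{Removing conditional expectations and stochastic integrals}
Under Assumption \ref{B} the function $q_\tau$ is deterministic. Since $\E[\Psi_n|\cF_{t_n}]=\Phi_n$, backward induction shows that every $\varphi^n$ is deterministic. Equation \eqref{back} becomes
\begin{equation}\label{backdet}
\varphi^n=\Phi_n^*\varphi^{n+1}+\int_{I_n}\big(Q^*+(r-t_n)B\big)q_\tau(r)\dd r,
\end{equation}
and the conditional expectation in \eqref{ftau} disappears. Steps 1 and 2 of Algorithm \ref{alg} are then performed once for all sample paths.

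If $\sigma$ is deterministic, the stochastic integrals in \eqref{step} are jointly Gaussian given $\cF_{t_n}$, with known covariance. They can thus be sampled exactly without any time regularity of $\sigma$. The next corollary reduces their number to $3m$.

\begin{cor}\label{gauss}
Let Assumptions \ref{A} and \ref{C} hold. Let $\sigma_\tau$ be affine in time on each $I_n$, with $\cF_{t_n}$-measurable coefficients and $\nn{\sigma_\tau}_{2,T}\le C\nn\sigma_{2,T}$. Run Algorithm \ref{alg} with $\sigma_\tau$ in place of $\sigma$. Then the only stochastic integrals in a step are the Gaussian variables
\begin{equation}\label{moments}
\int_{t_n}^t(r-t_n)^j\dd W_i(r),\qquad j=0,1,2,\quad i=1,\dots,m,
\end{equation}
and \eqref{m1}--\eqref{m2} hold with the additional term $C\nn{\sigma-\sigma_\tau}_{0,T}^2$.

In particular, let $\sigma$ be deterministic and let $\sigma_\tau$ be its $L^2(0,T)$-projection onto piecewise affine functions. Then the algorithm contains no conditional expectation. Its order in time is $3/2$ if $\sigma_i\in H^{3/2}(0,T;\mathbb L^2)$ for all $i$, and $2$ if $\gamma=0$ and $\sigma_i\in H^2(0,T;\mathbb L^2)$ for all $i$.
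\end{cor}
\begin{proof}
The stochastic integrands in \eqref{step} are now polynomials of degree at most two in $r$, which gives \eqref{moments}. Apply Theorem \ref{main} to the problem with coefficient $\sigma_\tau$. By linearity and the first bound in Proposition \ref{reg}, the optimal tuples for $\sigma$ and $\sigma_\tau$ differ by at most $C\nn{\sigma-\sigma_\tau}_{0,T}$ in the norms concerned. Finally, the projection is a contraction on $L^2(0,T;\Hd2)$, and its error in $L^2(0,T;\mathbb L^2)$ is $\mathcal O(\tau^k)$ on $H^k(0,T;\mathbb L^2)$ for $0\le k\le2$.
\end{proof}

\subsection{A two-grid version}
The matrices $P_n$ are dense in general. Since the control converges with order two in space, they can be computed on a much coarser space $\V_H\subset\V_h$, where $h\le H\le1$. A subscript $H$ marks objects on that space.

Perform steps 1 and 2 of Algorithm \ref{alg} on $\V_H$, and put
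\[
\mathcal Iv=(\Lambda_H\cR_HQv,\ \Pi_HB^*v),\qquad\widehat K=K_{H,\tau}\mathcal I,\qquad\widehat f=f_{H,\tau}.
\]
Then perform steps 3 and 4 on $\V_h$ with $\widehat K,\widehat f$ in place of $K_\tau,f_\tau$. In these steps, replace $G(\delta)$ by a polynomial in $\cA$ that differs from it by at most $\tau^3$ in norm. The Taylor remainder of degree $p$ is at most $(\tau\|\Lambda\|)^{p+1}/(p+1)!$. Under \eqref{inverse}, a degree $p\le C(1+\tau/h+|\log\tau|)$ therefore suffices.

\begin{thm}\label{twogrid}
Let Assumption \ref{A} hold, and let both $\V_H\subset\V_h$ satisfy \eqref{approx} and \eqref{inverse} with their respective mesh sizes. For the two-grid version, the left sides of \eqref{m1} and \eqref{m2} are bounded by
\[
C\big(h^2+H^4+\tau^4+\bar\gamma^2\tau^3\big)\cD^2.
\]
Replacing $\sigma$ by $\sigma_\tau$ as in Corollary \ref{gauss} adds $C\nn{\sigma-\sigma_\tau}_{0,T}^2$.
\end{thm}
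\begin{proof}
Put $\theta=H^2+\et$.

\textbf{Step 1.} Theorem \ref{space} holds, with the same proof and constants, for the problem posed on $[t,T]$. The feedback law does not depend on the initial time. We may therefore compare the optimal controls on $\V_h$ and $\V_H$ at the initial time $t$.

Zero initial data give $[f(t)-f_H(t)]_0\le CH^2\cD$. Next, given $v\in\V_h^2$, take $\sigma=0$, $\wX=0$ and the initial data $w_1=A^{-1}A_hQv$, $w_2=A^{-1}A_hB^*v$. Then
\[
\|w_1\|_3^2+\|w_2\|_2^2=|v|_2^2,\qquad(\Lambda\cR_hw_1,\cR_hw_2)=v.
\]
By $\cR_H\cR_h=\cR_H$ and \eqref{ritz}, the coarse initial value $(\Lambda_H\cR_Hw_1,\cR_Hw_2)$ differs from $\mathcal Iv$ by at most $CH^2|v|_2$. Hence $|(K(t)-K_H(t)\mathcal I)v|_0\le CH^2|v|_2$. These bounds extend to $t=T$ by continuity.

The map $\mathcal I$ is a contraction. Lemma \ref{det} and Proposition \ref{backward} on $\V_H$ now give
\begin{equation}\label{tg}
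\|\widehat K(t)\|\le C,\qquad|(K-\widehat K)(t)v|_0\le C\theta|v|_2,\qquad[f(t)-\widehat f(t)]_0\le C\theta\cD.
\end{equation}

\textbf{Step 2.} The operator $G(\delta)(I+\delta BK(t_n))$ is bounded in $|\cdot|_2$. Thus \eqref{heun} and \eqref{tg} imply
\[
|(\mathcal H_t[\widehat K]-\mathcal H_t[K])v|_0\le C\tau\theta|v|_2,\qquad\|\mathcal H_t[\widehat K]\|\le1+C\tau.
\]
The polynomial approximation of $G$ changes $\mathcal H_t[\widehat K]$ by at most $C\tau^3$. By Lemma \ref{det}, Proposition \ref{forward} applies with $j=2$, so $[z-\widehat z]_0\le C\theta\cD$. The error of the control relative to $U_h^*$ is $(K-\widehat K)z+\widehat K(z-\widehat z)+f-\widehat f$, which obeys the same bound by \eqref{tg} and Proposition \ref{feedback}. We conclude with Theorem \ref{space}. The last assertion follows as in Corollary \ref{gauss}.
\end{proof}

\begin{remark}[Computational cost]\label{costrem}
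Take linear elements on nested quasi-uniform meshes, and deterministic $\sigma_i\in H^{3/2}(0,T;\mathbb L^2)$. We count the work for the values at all time nodes, in exact arithmetic and without the quadrature of the data.

The coarse sweeps cost $\mathcal O(NH^{-3d})$ operations, once. In the variables $(X_1,X_2)$, one application of $\cA$ or $\Gamma_i$ is a sparse solve with the mass matrix, and $\Lambda$ is never formed on the fine mesh. One path therefore costs $\mathcal O(h^{-1}+N\log N)$ sparse solves of size $h^{-d}$ and $\mathcal O(NH^{-2d})$ further operations.

Root mean square accuracy $\eta$ is reached with $h\sim\eta$, $H\sim\eta^{1/2}$ and $\tau\sim\eta^{2/3}$. A path then needs $\mathcal O(\eta^{-1})$ sparse solves of size $\eta^{-d}$, and the precomputation needs $\mathcal O(\eta^{-2/3-3d/2})$ operations. Estimate \eqref{old} calls for $h\sim\eta$ and $\tau\sim\eta^2$. Each iteration of \cite[Algorithm 5.2]{Ch} then consists of about $N^2\sim\eta^{-4}$ solves of the same size. For $d\le3$ and small $\eta$, a single such iteration costs more than our precomputation.
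\end{remark}

\subsection{Sharpness of the order $3/2$}
A \emph{method with $n$ linear observations} computes
\[
y_k=\mathcal L_k(y_1,\dots,y_{k-1};W),\qquad k=1,\dots,n,
\]
and returns an $\mathbb L^2$-valued Borel function $\widehat Y$ of $(y_1,\dots,y_n)$. Each $\mathcal L_k$ is a real Borel function that is linear and continuous in its last argument, which ranges over $C([0,T];\R^m)$. The method may depend on the data in any way. Wiener increments and the variables \eqref{moments} are observations of this kind. For an $\mathbb L^2$-valued random variable $Y$, let $e_n(Y)$ be the infimum of $\nn{Y-\widehat Y}_0$ over all such methods.

\begin{thm}\label{lower}
Let Assumption \ref{A} hold with a constant $\gamma\in\R^m\setminus\{0\}$ and deterministic $\sigma_i\in C^1([0,T];\mathbb L^2)$. Let $t\in(0,T]$, and let $Y$ be one of $U^*(t)$, $X_1^*(t)$, $X_2^*(t)$. If $Y$ is not almost surely constant, there is $c>0$, depending on $t$ and the data, such that
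\[
e_n(Y)\ge c\,n^{-3/2}\qquad\forall\,n\ge1.
\]
If in addition $\sigma_i\in H^{3/2}(0,T;\mathbb L^2)$ for all $i$, then $e_n(Y)=\mathcal O(n^{-3/2})$.
\end{thm}
\begin{proof}
The upper bound is Corollary \ref{gauss} with $N=\lfloor n/(3m)\rfloor$ and a spectral space with $h\le\tau^{3/2}$. The lower bound is proved in Appendix \ref{app}.
\end{proof}

\section{Conclusion}
Under Assumptions \ref{A} and \ref{C}, discretizing the feedback law raises the strong order in time for \eqref{cost}--\eqref{spde} from $1/2$ to $3/2$, and to $2$ for additive noise. It raises the spatial order of the control from $1$ to $2$. Under Assumption \ref{B} no conditional expectations are needed, also for multiplicative noise. In the setting of Theorem \ref{lower}, the order $3/2$ is the best that linear observations of the noise allow. We have not treated the evaluation of \eqref{back}--\eqref{ftau} when Assumption \ref{B} fails, and we report no numerical experiments.

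\appendix
\section{Proof of the lower bound in Theorem \ref{lower}}\label{app}

Constants in this appendix may depend on $t$ and the data. We use one fact from Malliavin calculus \cite[Theorems 2.2.1 and 2.2.2]{Nu}: the solution of an SDE whose coefficients are affine in the state and continuous in time belongs to $\mathbb D^{2,2}$, and its Malliavin derivatives solve the linearized equations.

\textbf{Step 1: reduction to one mode.} Since $\gamma$ is constant, \eqref{cost}--\eqref{spde} decouples along the eigenfunctions of $A$. Choose a normalized eigenfunction $\phi$ for which $Y_0=\ip{Y,\phi}$ is not constant. It suffices to bound the error for $Y_0$.

The feedback law in Proposition \ref{feedback} applies to the space spanned by $\phi$. It gives $Y_0=\ell^\top z(t)+\text{const}$ with $\ell\in\R^2\setminus\{0\}$, where
\[
\dd z=(Lz+Bf)\dd s+Bg\cdot{\rm d}W,\qquad g=\ip{\sigma,\phi}+\gamma Qz,
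\]
and $f$ is deterministic and continuous. The function $\E g$ does not vanish identically on $[0,t]$. Otherwise $\E z$ would solve this SDE, and $z(t)$ would be constant.

The vectors $B$ and $L(s)B$ are linearly independent, since $QB=0$ and $QLB=1$. So the function $s\mapsto\ell^\top\Phi(t,s)B$ and its derivative $-\ell^\top\Phi(t,s)L(s)B$ have no common zero, and the zeros of this function are isolated. Hence there are a compact interval $I\subset(0,t)$ of positive length and a unit vector $v\in\R^m$ such that
\begin{equation}\label{nondeg}
(\gamma\cdot v)\;\ell^\top\Phi(t,s)B\;\big(v\cdot\E g(s)\big)\ne0\qquad\forall\,s\in I.
\end{equation}

\textbf{Step 2: the second derivative.} Let $\dd\Psi=(L\dd s+BQ\,\gamma\cdot{\rm d}W)\Psi$ with $\Psi(0)$ the identity, and put $\Psi(t,s)=\Psi(t)\Psi(s)^{-1}$. Write $D_s$ for the Malliavin derivative in the direction $v$. Then $D_sz(t)=\Psi(t,s)B\,(v\cdot g(s))$. For $r<s<t$ it follows that $D_rD_sY_0=\mathbf a(s)\mathbf b(r)$, where
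\[
\mathbf a(s)=(\gamma\cdot v)\big(\ell^\top\Psi(t)\Psi(s)^{-1}B\big)\,Q\Psi(s),\qquad\mathbf b(r)=\Psi(r)^{-1}B\,(v\cdot g(r)).
\]
Since $QB=0$, It\^o's formula gives
\[
(Q\Psi)'=B^\top\Psi,\qquad(\Psi^{-1}B)'=-\Psi^{-1}LB,\qquad g'=\ip{\sigma',\phi}+\gamma B^\top z.
\]
Thus $\mathbf a$ and $\mathbf b$ have $C^1$ paths, and they and their derivatives have bounded moments of all orders. Moreover,
\[
\mathbf a(s)\mathbf b(s)=0,\qquad\mathbf a'(s)\mathbf b(s)=-\mathbf a(s)\mathbf b'(s)=\chi(s):=(\gamma\cdot v)\,\ell^\top\Psi(t,s)B\,(v\cdot g(s)).
\]
The matrix $\Psi(t,s)$ is independent of $\cF_s$ and has mean $\Phi(t,s)$. So $\E\chi(s)$ is the continuous function in \eqref{nondeg}.

\textbf{Step 3: a finite Hessian.} Divide $I$ into $M$ consecutive intervals of length $\delta=|I|/M$. Let $\psi_j\ge0$ be the symmetric hat function on the $j$th interval with $\int(\psi_j')^2=1$. Then $\int\psi_j=\delta^{3/2}/4$ and $\int\psi_j^2=\delta^2/12$. Define the symmetric matrix
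\[
S_{ij}=\iint D_rD_sY_0\;\psi_i'(r)\psi_j'(s)\dd r\dd s.
\]
Integrating by parts in $r$ and $s$ and using $\mathbf a\mathbf b=0$, we get
\begin{align*}
S_{ij}&=\iint_{r<s}\mathbf a'(s)\mathbf b'(r)\psi_i(r)\psi_j(s)\dd r\dd s\qquad(i<j),\\
S_{jj}&=-2\int\chi\psi_j^2\dd s+2\iint_{r<s}\mathbf a'(s)\mathbf b'(r)\psi_j(r)\psi_j(s)\dd r\dd s.
\end{align*}
Each double integral has $L^2(\Omega)$-norm at most $C\delta^3$. By \eqref{nondeg}, there are $c_1,c_2>0$ such that, for all large $M$,
\begin{equation}\label{hess}
|\E\tr S|\ge c_1M^{-1},\qquad(\E\|S\|_{\rm HS}^2)^{1/2}\le c_2M^{-3/2}.
\end{equation}

\textbf{Step 4: conditioning.} The variables $\xi_j=\int\psi_j'\,v\cdot{\rm d}W$ are independent standard Gaussians. They are independent of $W^\perp=W-v\sum_j\xi_j\psi_j$. Given $W^\perp$, each observation $y_k$ is an affine function of $\xi\in\R^M$ whose gradient $\vartheta_k$ depends only on $y_1,\dots,y_{k-1}$.

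Let $\mathcal G$ be generated by $W^\perp,y_1,\dots,y_n$, and let $R$ be the orthogonal projection onto $\{\vartheta_1,\dots,\vartheta_n\}^\perp$. Conditioning on one observation at a time shows that $R$ and $\xi-R\xi$ are $\mathcal G$-measurable and that, given $\mathcal G$, the vector $R\xi$ is centered Gaussian with covariance $R$. This is the standard treatment of adaptive information under a Gaussian measure; see \cite[Chapter 6]{TWW}.

Put $Z=|R\xi|^2-\tr R$. Then $\E[Z|\mathcal G]=0$ and $\E Z^2\le2M$. Two Gaussian integrations by parts, conditionally on $\mathcal G$, give
\[
\E[Y_0Z]=\E\tr(RS).
\]
Indeed, if $Y_0$ is replaced by a smooth function of finitely many values of $W$ with bounded derivatives, then $S$ is its Hessian with respect to $\xi$, and the identity holds. Such functions are dense in $\mathbb D^{2,2}$, and both sides are continuous in that norm.

The projection complementary to $R$ has rank at most $n$, so $|\tr S-\tr(RS)|\le\sqrt n\,\|S\|_{\rm HS}$. For every square-integrable $\mathcal G$-measurable $\widehat Y_0$, estimate \eqref{hess} now yields
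\[
\sqrt{2M}\,\big(\E|Y_0-\widehat Y_0|^2\big)^{1/2}\ge\big|\E[(Y_0-\widehat Y_0)Z]\big|=|\E\tr(RS)|\ge c_1M^{-1}-c_2\sqrt n\,M^{-3/2}.
\]
Take $M=kn$ with a fixed integer $k\ge(2c_2/c_1)^2$ so large that \eqref{hess} holds for all $M\ge k$. The error is then at least $c_1(2kn)^{-3/2}$. \qed

\end{document}
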